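# Minimax estimation of sparsely driven state-space models from reused compressive measurements in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how error builds up in linear state-space models with $s$-sparse innovations, observed through a reused compressive matrix in white Gaussian noise. The noise level and the transition parameter $\theta\in[0,1]$ are known. The guarantee of Kazemipour et al. grows linearly with the memory $H=\sum_{t=0}^{T-1}\theta^t$, whereas an estimator that is told the supports has error $O(\sqrt H)$. We determine how much of this gap can be closed. Fix any matrix with fewer rows than columns and no nonzero $2s$-sparse null vector. As $H\to\infty$, the minimax error has order $H/\log^{1/2}H$ for signed innovations and $H/\log^{3/2}H$ for nonnegative ones. For nonzero amplitudes in $[a,b]$, $0<a<b$, it is $H^{1-(\gamma+o(1))/\log\log H}$, with an explicit $\gamma$ depending only on $b/a$. We also prove non-asymptotic bounds with absolute constants. For Gaussian matrices, signed innovations and long memory, they agree up to logarithmic factors.

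## I. Introduction

In calcium imaging, video acquisition and the monitoring of networks, a few components of a signal jump in each frame and then decay slowly. A natural model for such data is an autoregression with sparse innovations. Its states need not be sparse, yet in the absence of noise they can be recovered from a few linear measurements per frame [3]. Recovery conditions for more general linear systems with sparse inputs appear in [4], [5].

Kazemipour, Liu, Kanold, Wu and Babadi [1] (see also [2]) proved a stability guarantee for this model. To save storage, they take the measurements of every frame from the rows of one matrix. With exactly sparse innovations, a restricted isometry assumption and noise of norm at most $\epsilon$ per frame, their $\ell_1$ estimator has average error $O(H\epsilon)$, where $H=(1-\theta^T)/(1-\theta)$. The factor $H$ allows the errors of all remembered frames to add coherently. The noise in their model is white and Gaussian, however, so one might expect a better estimator to achieve $\sqrt H$. This is indeed possible when the supports are known, and in static sparse regression an unknown support costs only a logarithmic factor [6].

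In this paper, we show that no estimator improves the factor $H$ by a power of $H$ in the worst case. For each fixed compressive matrix that identifies $s$-sparse vectors, we find the optimal saving for signed, nonnegative and interval-valued amplitudes. We are not aware of earlier minimax rates in $H$ for this model.

Our statistical tools are moment matching and unbiased estimation of approximating polynomials, developed by Lepski, Nemirovski and Spokoiny [7] and Cai and Low [8]. The closest results concern a location parameter observed with sparse mean shifts. There, Kotekal and Gao [9] obtained the logarithmic exponent $1/2$ for signed shifts, and Carpentier, Delattre, Roquain and Verzelen [10] obtained $3/2$ for one-sided shifts. Sums of directly observed sparse families of vectors are studied in [11].

Those works have independent, uncompressed observations, and our setting needs two further ideas. First, each innovation affects all later frames, and the noise in the differenced data nearly telescopes. For the lower bounds, we therefore erase the visible effect of each innovation by a schedule of sparse corrections. The cost of this schedule is governed by the $\ell_{2/3}$ quasi-norm on the null space. Second, the estimators need polynomials in the *measurements* that invert the matrix on a union of subspaces. We build these by induction on the support size.

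Section II sets up the problem. Section III states and proves the results. Section IV draws consequences for the calcium imaging model of [1], and Section V concludes.

## II. Notation and Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the coordinate vectors. The letter $g$, with any decoration, denotes a standard Gaussian vector. The variance of a random vector $X$ means $\mathbb E\|X-\mathbb EX\|^2$. For $\mathcal E\subseteq\mathbb R$, let $\Sigma_s(\mathcal E)$ be the set of vectors in $\mathbb R^p$ with at most $s$ nonzero entries, each in $\mathcal E$.

The model is
$$x_0=0,\qquad x_t=\theta x_{t-1}+w_t,\qquad y_t=A_tx_t+\sigma g_t,\qquad 1\le t\le T, \tag{1}$$
with independent $g_t$. The matrices, $s\ge1$, $\sigma>0$ and $\theta\in[0,1]$ are known. Using the loss of [1], define
$$R(\mathcal E)=\inf_{\hat x}\ \sup_{w_1,\dots,w_T\in\Sigma_s(\mathcal E)}\ \frac1T\sum_{t=1}^T\mathbb E\|\hat x_t-x_t\|.$$
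Each $\hat x_t$ may use all the observations. Since the loss is convex, allowing randomization does not change $R$.

The memory $H=\sum_{t=0}^{T-1}\theta^t$ satisfies $1\le H\le T$ and $\theta\ge1-1/H$. Hence, for every integer $m\ge1$,
$$\sum_{l=0}^{m-1}\theta^l\ge H(1-e^{-m/H})\ge\tfrac12\min\{m,H\}. \tag{2}$$

Suppose $A_t=A$ for all $t$, and put $y_0=0$. The difference $d_t=y_t-\theta y_{t-1}$ is $Aw_t$ plus isotropic Gaussian noise of known level in $[\sigma,\sqrt2\sigma]$. Differences at non-adjacent times are independent. If $\hat w_t$ is computed from $d_t$, with bias of norm at most $\beta$ and variance at most $V$, then the causal estimator $\hat x_t=\theta\hat x_{t-1}+\hat w_t$, $\hat x_0=0$, satisfies
$$\mathbb E\|\hat x_t-x_t\|\le H\beta+\sqrt{3HV}. \tag{3}$$
Least squares on a known support has $\beta=0$, which gives the benchmark $O(\sqrt H)$.

## III. Theoretical Results and Estimator Development

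### A. Limits of Stable Recovery

**Theorem 1 (Optimal Dependence on the Memory).** *Let $A_t=A\in\mathbb R^{n\times p}$ for all $t$, where $n<p$ and $A$ has no nonzero $2s$-sparse null vector. Fix $A,s,\sigma$ and $0<a<b<\infty$. As $H\to\infty$, uniformly in $(T,\theta)$,*
$$R(\mathbb R)\asymp\frac{H}{\log^{1/2}H},\qquad R([0,\infty))\asymp\frac{H}{\log^{3/2}H},$$
$$R([a,b])=H^{\,1-\frac{\gamma+o(1)}{\log\log H}},\qquad \gamma=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$
*Causal estimators attain the upper bounds at every frame.*

**Theorem 2 (Non-Asymptotic Lower Bound).** *Let $T\ge2$ and $1\le n<p$. Suppose that the columns of $A_2,\dots,A_T$ have norm at most $2$, and that their rows together span a space of dimension at most $n$. The matrix $A_1$ is arbitrary. Put $k=\max\{s,n/\log(ep/n)\}$. For an absolute constant $c>0$,*
$$R(\mathbb R)\ge c\sigma\,\frac{s^{3/2}}k\,\frac{H}{\log^{1/2}(2kH)},\qquad R([0,\infty))\ge c\sigma\,\frac{s^{3/2}}k\,\frac{H}{\log^{3/2}(2kH)}.$$

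**Theorem 3 (Non-Asymptotic Upper Bound).** *Let $A_t=A\in\mathbb R^{n\times p}$ for all $t$, and let $k\ge s$ be an integer. Suppose $\|Aw\|\ge\|w\|/2$ for all $4k$-sparse $w$. For an absolute constant $C$,*
$$R(\mathbb R)\le C\sigma\sqrt n\left(1+\frac{(s/k)^{3/2}H}{\sqrt{1+n^{-1}\log(1+Hs/k)}}\right).$$

**Remarks:** The constant $\gamma$ does not depend on the matrix, the sparsity or the noise level. Thus the error is $H^{1-o(1)}$ even when the smallest spike is any fixed multiple of $\sigma$. The implied constants in Theorem 1, and the onset of the asymptotics, do depend on the fixed parameters.

If $n/\log(ep/n)\ge Cs$, a matrix with independent $\mathcal N(0,1/n)$ entries satisfies the hypotheses of Theorems 2 and 3 with high probability, with $k\asymp n/\log(ep/n)$ [12]. For $H\ge(k/s)^{3/2}$, the two bounds on $R(\mathbb R)$ then differ by a factor $O\big(\sqrt{\log(ep/n)\log(2kH)}\big)$.

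Below, constants are absolute in the proofs of Theorems 2 and 3 and Lemma 3. Elsewhere they may depend on the fixed parameters, but not on $H$, $T$, $\theta$ or the degree parameter $K$. The classical polynomial inequalities we use are in [13].

### B. Lower Bounds via Moment Matching and Scheduled Corrections

**Lemma 1.** *Let $K\ge1$, and let $(J,\Delta)$ be one of*
$$([-M,M],\ M/K),\qquad([0,M],\ M/(2K^2)),\qquad([a,b],\ ae^{-\gamma K}).$$
*There are probability measures $\nu_+,\nu_-$ on $J\cup\{0\}$ with $\nu_++\nu_-\ge\delta_0$ such that the numbers $\mu_m=\int\alpha^m\,d(\nu_+-\nu_-)$ satisfy*
$$\mu_1=\Delta,\qquad\mu_m=0\ \ (2\le m\le K),\qquad|\mu_m|\le\max_J|\alpha|^m .$$

*Proof.* Every polynomial $P$ of degree at most $K$ with $P(0)=0$ satisfies $\Delta|P'(0)|\le\max_J|P|$. In the first two cases these are the inequalities of Bernstein and Markov. In the third, apply Chebyshev's growth bound $|Q(0)|\le e^{\gamma\deg Q}\max_{[a,b]}|Q|$ to $Q(\alpha)=P(\alpha)/\alpha$.

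By the Hahn–Banach and Riesz theorems, a signed measure $\nu$ on $J$ of total variation at most one represents $P\mapsto\Delta P'(0)$. Complete its positive and negative parts to probability measures by adding mass at zero. ∎

Given a probability vector $\pi$ and signs $\varepsilon_j$, we *draw $(j,\alpha)$ under the sign $\pm$* by taking $j\sim\pi$ and then $\alpha\sim\nu_{\pm\varepsilon_j}$. For any vectors $f_j$,
$$\mathbb E_+[\alpha f_j]-\mathbb E_-[\alpha f_j]=\Delta\sum_j\pi_j\varepsilon_jf_j. \tag{4}$$

**Lemma 2.** *Suppose $J\subseteq[-M,M]$, $\|z_j\|\le\rho$ and $\sum_j\pi_j\varepsilon_jz_j=0$. Let $p_\pm$ be the density of $\alpha z_j+g$ under the sign $\pm$, and put $\eta^2=\sum_{m>K}(M\rho)^{2m}/m!$. Then*
$$\int|p_+-p_-|\le\eta,\qquad\int(\sqrt{p_+}-\sqrt{p_-})^2\le\eta^2 .$$

*Proof.* The standard Gaussian density $\varphi$ satisfies $\int\varphi(y-u)\varphi(y-u')/\varphi(y)\,dy=e^{\langle u,u'\rangle}$. Therefore
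$$\int\frac{(p_+-p_-)^2}{\varphi}=\sum_{m\ge1}\frac{\mu_m^2}{m!}\sum_{i,j}\pi_i\pi_j\varepsilon_i\varepsilon_j\langle z_i,z_j\rangle^m .$$
The term $m=1$ vanishes by hypothesis, and the terms $2\le m\le K$ vanish by Lemma 1. The rest sum to at most $\eta^2$. The first claim follows by Cauchy–Schwarz, and the second from $p_++p_-\ge\varphi$. ∎

We use the following two-point inequality. If $|X|\le X_0$ and the two laws of the data have $L^1$ distance at most $\delta$, then every estimator satisfies
$$\mathbb E_+|\hat X-X|+\mathbb E_-|\hat X-X|\ge\mathbb E_+X-\mathbb E_-X-X_0\delta. \tag{5}$$
Indeed, we may clip $\hat X$ to $[-X_0,X_0]$, after which $|\mathbb E_+\hat X-\mathbb E_-\hat X|\le X_0\delta$.

***Proof of Theorem 2.*** By scaling, assume $\sigma=1$.

**Step 1: A null vector.** We use the Gelfand width bound of Foucart, Pajor, Rauhut and Ullrich [14, Theorem 1.1], with exponents $2/3$ and $2$. It says that every subspace of $\mathbb R^p$ of codimension at most $n<p$ contains a vector $v\neq0$ with
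$$\|v\|\ge c\min\{1,\log(ep/n)/n\}\,\|v\|_{2/3}.$$
So there is a unit vector $v$ with $A_tv=0$ for all $t\ge2$ and $W:=\sum_j|v_j|^{2/3}\le Ck^{2/3}$. Hölder's inequality gives $\|v\|_1\le W^{3/4}\le C\sqrt k$.

From now on, coordinate indices range over the support of $v$. Let $L_j$ be the least element of $\{1,2,4,\dots\}$ with $L_j\ge W/(s|v_j|^{2/3})$. Then $\sum_j1/L_j\le s$, and since $k\ge s$,
$$1\le Z:=\sum_j|v_j|\sqrt{L_j}\le\|v\|_1+\sqrt{2/s}\,W^{3/2}\le Ck/\sqrt s. \tag{6}$$

**Step 2: A schedule.** We assign to each $j$ a residue class modulo $L_j$ so that no integer lies in more than $s$ classes. This is the usual argument for dyadic periods in pinwheel scheduling [15]. Treat the coordinates in order of increasing $L_j$. When $j$ is reached, the number of classes covering an integer is $L_j$-periodic with mean less than $s$. So some class is covered at most $s-1$ times, and we assign it to $j$.

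Coordinate $j$ is *served* at the frames $2m+1$ with $m\ge1$ in its class. For even $\tau$, let $r_j(\tau)$ be the first later frame at which $j$ is served. Then $r_j(\tau)-\tau<2L_j$.

**Step 3: Pulses.** Put
$$\varepsilon_j=\operatorname{sgn}v_j,\qquad\pi_j=\frac{|v_j|\sqrt{L_j}}Z,\qquad u_j=\frac{e_j}{\sqrt{L_j}}-\frac{\varepsilon_jv}Z .$$
Then $\|u_j\|\le2$ and $\sum_j\pi_j\varepsilon_ju_j=0$.

A *pulse* $(j,\alpha)$ launched at an even frame $\tau$ consists of the innovation $\alpha e_j/\sqrt{L_j}$ at frame $\tau$ and, for each $i$, the correction $-\alpha\theta^{r_i(\tau)-\tau}(u_j)_ie_i$ at frame $r_i(\tau)$. Corrections after frame $T$ are dropped. For $t\ge\tau$, the pulse contributes
$$\alpha\theta^{t-\tau}\big(\varepsilon_jv/Z+D_{\tau,t}u_j\big) \tag{7}$$
to $x_t$, where $D_{\tau,t}$ keeps the coordinates $i$ with $r_i(\tau)>t$. This vector has norm at most $3|\alpha|$. By (4), its means under the two signs differ by $\Delta\theta^{t-\tau}v/Z$.

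Since $A_tv=0$, the pulse contributes $\alpha z_j$ to the stacked observations, where $z_j=(\theta^{t-\tau}A_tD_{\tau,t}u_j)_{t\ge\tau}$. This is linear in $u_j$, so $\sum_j\pi_j\varepsilon_jz_j=0$. Coordinate $i$ survives for fewer than $2L_i$ frames, so
$$\|z_j\|\le\sum_i|(u_j)_i|\cdot2\sqrt{2L_i}\le4\sqrt2<6 .$$

Use the first case of Lemma 1 for signed innovations and the second for nonnegative ones, with $M=\sqrt K/18$. Lemma 2 applies with $\rho=6$, and
$$\eta^2=\sum_{m>K}\frac{(K/9)^m}{m!}\le\sum_{m>K}(e/9)^m\le3^{-K}.$$

**Step 4: The prior.** Let $h=\lceil H\rceil$. Cut time into epochs of $2h$ frames, and give each epoch an independent uniform sign. At each even frame, launch $s$ pulses drawn independently under the sign of its epoch.

Even frames receive at most $s$ spikes. Odd frames receive corrections only on the at most $s$ served coordinates. In the nonnegative case, we also add the constant $2MsT$ to each served coordinate, which makes every entry nonnegative. The prior is therefore supported on admissible inputs, and $w_1=0$.

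**Step 5: The risk.** Call a frame *late* if it is even and its position in its epoch is at least $H/2$. At least $T/10$ frames are late. Indeed, if $T\le2h$, take the even frames in $[T/2,T]$, of which there are at least $T/5$. Otherwise apply this count to each complete epoch; these cover at least half the frames.

Fix a late frame $t$ and condition on all pulses launched outside its epoch. Their effect and that of the added constants are now known and can be subtracted. Let $X$ be the contribution of the remaining pulses to $\langle v,x_t\rangle$. There are at most $sh$ of them, so $|X|\le3Msh$. Summing over the even $\tau\le t$ in the epoch and using (2),
$$\mathbb E_+X-\mathbb E_-X=\frac{s\Delta}Z\sum_\tau\theta^{t-\tau}\ge\frac{s\Delta H}{8Z}.$$

Now change the sign of the pulses one at a time. Two consecutive laws of the data are convolutions of the densities $p_\pm$ of Lemma 2 with a common law. So the two laws of the data have $L^1$ distance at most $sh\eta$.

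We have $M/\Delta\le2K^2$, $s\le k$, $Z\le Ck$ and $h\le2H$. Hence $K=\lceil C\log(2kH)\rceil$, with $C$ large, ensures
$$3M(sh)^2\eta\le\frac{s\Delta H}{16Z}. \tag{8}$$
By (5), the Bayes risk at each late frame is at least $s\Delta H/(32Z)$. The theorem follows from (6), since $\Delta\asymp K^{-1/2}$ in the signed case and $\Delta\asymp K^{-3/2}$ in the nonnegative case. ∎

***Proof of the lower bounds in Theorem 1.*** The first two follow from Theorem 2 after rescaling $A$ and $\sigma$ together.

For the third, rescale so that $\sigma=1$ and take a unit null vector $v$. Define $\varepsilon_j,\pi_j,u_j$ as in Step 3, with all $L_j=1$ and $Z=\|v\|_1$. Use the third case of Lemma 1. Put $q=\lceil4b/(b-a)\rceil$, and cut time into blocks of $L=qp+1$ frames.

The first frame $\tau$ of a block carries the innovation $\alpha e_j$. The other frames serve each of the $p$ coordinates $q$ times, in a fixed order. When frame $r$ serves coordinate $i$, its innovation is
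$$\Big(\frac{a+b}2-\frac{\alpha\theta^{r-\tau}(u_j)_i}{q}\Big)e_i .$$
Since $2b/q\le(b-a)/2$, all innovations lie in $\Sigma_1([a,b])$.

After the deterministic part is subtracted, a block contributes (7) to the state. Now $D_{\tau,t}$ is diagonal with entries in $[0,1]$, and it vanishes from the last frame of the block onward. Each pair $(j,\alpha)$ thus affects only the observations of its own block. Lemma 2 applies with $M=b$ and $\rho=O(1)$, giving $\eta^2\le C^K/K!$.

Group the blocks into epochs of $h=\lceil H\rceil$ blocks with independent signs, and condition as in Step 5. Squared Hellinger distance is subadditive over independent blocks, so the two laws of the data have $L^1$ distance at most $2\sqrt h\,\eta$.

At least a quarter of the frames $t$ have position $m\ge H/2$ in their epoch. For these, the sum over block starts $\tau\le t$ in the epoch satisfies
$$\sum_\tau\theta^{t-\tau}\ge\frac{\theta^L}L\sum_{l<m}\theta^l\ge cH$$
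for large $H$, by (2) and $\theta\ge1-1/H$. Now (5) gives
$$R([a,b])\ge cHe^{-\gamma K}-CH^{3/2}\eta .$$
Fix $\epsilon>0$ and take $K=\lceil(1+\epsilon)\log H/\log\log H\rceil$. The last term is at most $H^{1-\epsilon/2+o(1)}$, which is negligible. Since $\epsilon$ is arbitrary, the bound follows. ∎

### C. Signed Innovations via Bandlimited Decoders

By (3), we need single-frame estimators with small bias, and we can afford a large variance. We first combine a Lipschitz decoder, obtained from Kirszbraun's theorem as in [16], with a deconvolution kernel [17].

**Lemma 3.** *Suppose $\|Aw\|\ge\mu\|w\|$ for all $2r$-sparse $w$, where $\mu>0$. Let $N\ge1$ and $\omega=\sqrt{1+n^{-1}\log N}$. From $d=Aw+\tilde\sigma g$, with $\tilde\sigma$ known, one can estimate every $r$-sparse $w$ with bias at most $C\tilde\sigma\sqrt n/(\mu\omega)$ and variance at most $\tilde\sigma^2n\sqrt N/\mu^2$.*

*Proof.* On $r$-sparse vectors, the map $Aw\mapsto w$ is $1/\mu$-Lipschitz. Kirszbraun's theorem extends it to $f:\mathbb R^n\to\mathbb R^p$ with the same constant.

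Fix an even probability density $\kappa$ whose Fourier transform is smooth and supported in $[-1,1]$. For $\Omega\ge1$, let $\kappa^\sharp$ have Fourier transform $\hat\kappa(\xi/\Omega)e^{\xi^2/2}$. Its convolution with the standard Gaussian density is $\Omega\kappa(\Omega\,\cdot)$. The inequality $\|\phi\|_{L^1}\le C(\|\hat\phi\|_{L^2}+\|\hat\phi'\|_{L^2})$ gives $\|\kappa^\sharp\|_{L^1}\le e^{C_1\Omega^2}$.

If $\log N\le4C_1n$, the estimator $f(d)$ suffices. Otherwise take $\Omega^2=\log N/(4C_1n)$ and
$$\hat w=\int f(d-\tilde\sigma u)\prod_{i=1}^n\kappa^\sharp(u_i)\,du .$$
Its mean is $\int f(Aw-\tilde\sigma u)\prod_i\Omega\kappa(\Omega u_i)\,du$, which lies within $C\tilde\sigma\sqrt n/(\mu\Omega)$ of $w$. As a function of $d$, it is Lipschitz with constant $e^{C_1n\Omega^2}/\mu=N^{1/4}/\mu$, which gives the variance bound. ∎

Taking $r=s$ and $N=H$ in Lemma 3 and applying (3) proves the upper bound on $R(\mathbb R)$ in Theorem 1.

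***Proof of Theorem 3.*** Let $B=\lfloor k/s\rfloor$. Let $\bar x_i,\bar y_i$ be the averages over the $i$th complete block of $B$ frames, with $\bar x_0=0$ and $\bar y_0=0$. The vector $\bar x_i-\theta^B\bar x_{i-1}$ is a combination of the innovations of two blocks, so it is $2k$-sparse.

The averages thus follow (1) with transition $\theta^B$, noise level $\sigma/\sqrt B$ and memory at most $N=1+H/B$. By Lemma 3 with $r=2k$ and by (3), we can estimate each $\bar x_i$ with expected error at most
$$C\sigma\sqrt{n/B}\,(N/\omega+N^{3/4})\le C'\sigma\sqrt{n/B}\;N/\omega .$$

Let $t$ lie in block $i+1$. For $i\ge1$, let $t_i$ be the first frame of block $i$ and put $c_t=B\theta^{t-t_i}/\sum_{l<B}\theta^l\le1$. For $i=0$, put $c_t=0$. Then $x_t-c_t\bar x_i$ involves only the innovations of blocks $i$ and $i+1$, so it is $2k$-sparse. With $f$ as in Lemma 3, $f(y_t-c_t\bar y_i)$ estimates it with expected error at most $C\sigma\sqrt n$.

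Add $c_t$ times the estimate of $\bar x_i$, and use $k/(2s)\le B\le k/s$. ∎

### D. Constrained Amplitudes via Polynomial Decoders

For a polynomial map $F$, let $|F|$ be the sum of the norms of its coefficients.

**Lemma 4.** *Suppose $A$ has no nonzero $2s$-sparse null vector, and fix $0<\gamma'<\gamma$. For each $K\ge1$ and in each of the following cases, there is a polynomial map $F:\mathbb R^n\to\mathbb R^p$ with $|F|\le C^K$ such that:*

*(i) $\deg F\le CK$, and $\|F(Aw)-w\|\le CK^{-2}$ on $\Sigma_s([0,1])$;*

*(ii) $\deg F\le K+C$, and $\|F(Aw)-w\|\le Ce^{-\gamma'K}$ on $\Sigma_s([a,b])$.*

*Proof.* Let $\mathcal E$ be the relevant interval. For $|S|\le s$, let $V_S$ be the span of the columns indexed by $S$. Choose linear coordinates $(\zeta,\xi)$ on $\mathbb R^n$, depending on $S$, in which $Aw=(w_S,0)$ for $w$ supported on $S$. Put
$$\Lambda_S=\sum_{j\in S}\zeta_je_j,\qquad\mathcal B_S=\{\zeta\in\mathcal E^S,\ \xi=0\},\qquad\zeta^m=\prod_{j\in S}\zeta_j^m .$$
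We must approximate the linear map $\Lambda_S$ on $\mathcal B_S$, for all $S$ at once. A polynomial *vanishes to order $l$* on a set if all its derivatives of order less than $l$ vanish there.

**Step 1: Separating the subspaces.** We claim that for each $l$ there is an $m\ge2$ with the following property. For each nonempty $S$ with $|S|\le s$, there is a polynomial $Q_S$ such that

- $Q_S-\zeta^m$ vanishes to order $l$ on $V_S$;
- $Q_S$ vanishes to order $l$ on every $V_{S'}$ with $|S'|\le s$ and $S'\not\supseteq S$.

For each such $S'$, choose $j\in S\setminus S'$. The columns indexed by $S\cup S'$ are independent, so some linear form equals $1$ on column $j$ and $0$ on the others. It vanishes on $V_{S'}$ and agrees with $\zeta_j$ on $V_S$.

Let $q$ be the product of these forms and $q_0$ the product of the corresponding $\zeta_j$. Then $q$ vanishes on every $V_{S'}$, and $q_0-q$ vanishes on $V_S$. Expanding $(q+(q_0-q))^{2l}$ gives
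$$q_0^{2l}=q^lP_1+(q_0-q)^lP_2$$
for polynomials $P_1,P_2$. For large $m$, the monomial $q_0^{2l}$ divides $\zeta^m$, and $Q_S=q^lP_1\zeta^m/q_0^{2l}$ has both properties.

**Step 2: The induction.** Put $\epsilon_i=K^{2i-2}$ in case (i) and $\epsilon_i=e^{-\gamma'K}$ in case (ii). We show by induction on $r$ that, for every $l$, there is an $F$ with the stated degree and coefficient bounds such that
$$\|\partial^\beta(F-\Lambda_S)\|\le C\epsilon_{|\beta|}\quad\text{on }\mathcal B_S,\qquad|S|\le r,\ |\beta|<l. \tag{9}$$
Constants may depend on $l$, and the choice of linear coordinates affects only the constants. The lemma is the case $r=s$, $l=1$. For $r=0$, take $F=0$.

Given $r\ge1$ and $l$, take $m$ from Step 1, and take $F$ satisfying (9) with $r-1$ and $l+sm$ in place of $r$ and $l$. For each $S$ of size $r$, Step 3 will produce polynomial maps $G_S,U_S$ with
$$F-\Lambda_S=G_S+\zeta^mU_S,\qquad\|\partial^\beta G_S\|\le C\epsilon_{|\beta|}\ \text{ on }\mathcal B_S\quad(|\beta|<l). \tag{10}$$
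Replace $F$ by $F^{\rm new}=F-\sum_{|S|=r}Q_SU_S$. By Step 1, this changes no derivative of order less than $l$ on $V_{S'}$ when $|S'|<r$. When $|S|=r$, the map $F^{\rm new}-\Lambda_S-G_S$ vanishes to order $l$ on $V_S$. So $F^{\rm new}$ satisfies (9).

**Step 3: The local construction.** Fix $S$ and write $G=F-\Lambda_S$. For $J\subseteq S$, define the Taylor truncation
$$\mathcal T_JG=\sum_{\alpha\in\{0,\dots,m-1\}^J}\frac{\zeta_J^\alpha}{\alpha!}\,(\partial^\alpha_{\zeta_J}G)\big|_{\zeta_J=0}.$$
Setting $\zeta_J=0$ maps $\mathcal B_S$ into $\mathcal B_{S\setminus J}$, where the induction hypothesis applies if $J\ne\emptyset$.

Let $\chi$ be a univariate polynomial with $\chi(u)\equiv1\pmod{u^m}$. The operators $I-\chi(\zeta_j)\mathcal T_{\{j\}}$ commute, and the $j$th produces multiples of $\zeta_j^m$. Expanding their product gives
$$G\equiv\sum_{\emptyset\ne J\subseteq S}(-1)^{|J|+1}\Big(\prod_{j\in J}\chi(\zeta_j)\Big)\mathcal T_JG\pmod{\zeta^m}. \tag{11}$$

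*Case (i).* Define the Fejér polynomial $\psi$, of degree $K-1$, by
$$\psi(\sin^2\phi)=\frac{\sin^2K\phi}{K^2\sin^2\phi}.$$
It satisfies $\psi(0)=1$, and $0\le\psi(u)\le1$ and $u\psi(u)\le K^{-2}$ on $[0,1]$. Take $\chi=1-(1-\psi^m)^m$, and let $G_S$ be the right side of (11).

Since $0\le\chi\le m\psi^m$, we have $|u^i\chi(u)|\le mK^{-2i}$ on $[0,1]$ for $0\le i<m$. By Markov's inequality, the $i'$th derivative of $u^i\chi(u)$ is $O(K^{2i'-2i})$ there.

The linear map $\Lambda_{S\setminus J}-\Lambda_S$ vanishes on $V_{S\setminus J}$. So, by the induction hypothesis, the derivatives of $G$ of order $i<l+sm$ are $O(K^{2i-2})$ on $\mathcal B_{S\setminus J}$.

Now differentiate the term of (11) indexed by $(J,\alpha)$, with $i'$ of the $|\beta|$ derivatives falling on the variables $\zeta_J$. On $\mathcal B_S$ the result is
$$O\big(K^{2i'-2|\alpha|}\,K^{2(|\alpha|+|\beta|-i')-2}\big)=O(K^{2|\beta|-2}).$$
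This proves (10).

*Case (ii).* Take $\chi=1$. Since $\mathcal T_J$ fixes linear maps, (11) reads $G\equiv G'+\Lambda'$, where
$$G'=\sum_{J\ne\emptyset}(-1)^{|J|+1}\mathcal T_J(F-\Lambda_{S\setminus J}),\qquad\Lambda'=\sum_{J\ne\emptyset}(-1)^{|J|+1}(\Lambda_{S\setminus J}-\Lambda_S).$$
By the induction hypothesis, the derivatives of $G'$ of order less than $l$ are $O(e^{-\gamma'K})$ on $\mathcal B_S$. The linear map $\Lambda'$ does not depend on $K$.

Fix $\gamma''\in(\gamma',\gamma)$. The function $u^{-m}$ is analytic inside the Bernstein ellipse of $[a,b]$ through $0$, whose parameter is $e^\gamma$. Its $i$th Chebyshev coefficient is therefore $O(e^{-\gamma''i})$. Multiply these expansions over $j\in S$, and keep the products of total degree at most $K$. This gives a polynomial $P$ with
$$|1-\zeta^mP(\zeta)|\le CK^se^{-\gamma''K}\quad\text{on }[a,b]^S .$$
By Markov's inequality, the derivatives of $1-\zeta^mP$ of order less than $l$ are $O(e^{-\gamma'K})$ there. So $G_S=G'+(1-\zeta^mP)\Lambda'$ satisfies (10).

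**Step 4: Degrees and coefficients.** In case (i), each induction step adds $O(K)$ to the degree. In case (ii), the new degree is at most $\max\{\deg F,K\}+O(1)$.

We have $|\chi|,|P|\le C^K$. The norm $|\cdot|$ is submultiplicative, and truncation and division by a monomial do not increase it. A fixed linear change of variables multiplies it by at most $C^{\deg}$. The number of operations does not depend on $K$, so $|F^{\rm new}|\le C^K$. ∎

Polynomials of a Gaussian mean have unbiased estimators. If $d=z+\tilde\sigma g$, put $\widetilde F(d)=\mathbb E_{g'}F(d+\mathrm i\tilde\sigma g')$, which is real. All positive powers of a circular complex Gaussian have mean zero. Together with Jensen's inequality and Gaussian moment bounds, this gives, for $\deg F\le D$ and $D\ge1$,
$$\mathbb E\widetilde F(d)=F(z),\qquad\mathbb E\|\widetilde F(d)\|^2\le|F|^2\big(C(1+\|z\|^2+\tilde\sigma^2D)\big)^D. \tag{12}$$

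***Proof of the remaining upper bounds in Theorem 1.***

**Amplitudes in $[a,b]$.** Use $\hat w_t=\widetilde F(d_t)$, with $F$ from Lemma 4(ii). The bias is $O(e^{-\gamma'K})$, and by (12) the variance is at most $(CK)^K$. Fix $0<\epsilon<1$ and take $K=\lfloor(1-\epsilon)\log H/\log\log H\rfloor$. Then (3) bounds the error by
$$CHe^{-\gamma'K}+H^{1-\epsilon/2+o(1)}.$$
Since $\epsilon$ and $\gamma'<\gamma$ are arbitrary, the bound follows.

**Nonnegative amplitudes.** These are unbounded, so we first remove the large ones. Fix a frame and drop its index. By adding and subtracting independent Gaussian noise of the same level, split $d$ into independent observations $d^+,d^-$ of $Aw$, each with twice the noise variance.

Let $w^0$ be a least squares fit to $d^-$ among $s$-sparse vectors. Then $\|w^0-w\|\le C\|d^--Aw\|$. Choose $M=C\sqrt{\log H}$ so that the event $\mathcal G=\{\|w^0-w\|\le M/2\}$ fails with probability at most $H^{-2}$. Put $S=\{j:|w_j^0|>M/2\}$. On $\mathcal G$, we have $S\subseteq\operatorname{supp}w$, and $w_{S^c}$ is $(s-|S|)$-sparse with entries in $[0,M]$.

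Let $\Pi$ be the projection onto $V_S^\perp$, written in an orthonormal basis. The matrix $\Pi A_{S^c}$ has no nonzero $2(s-|S|)$-sparse null vector. Take $F$ from Lemma 4(i) for this matrix, with $F=0$ if $|S|=s$, and set
$$w^1_{S^c}=M\,\widetilde F(\Pi d^+/M),\qquad w^1_S=A_S^\dagger\,(d^+-A_{S^c}w^1_{S^c}).$$
Here $A_S^\dagger$ is the pseudoinverse, and $\widetilde F$ uses the noise level of its argument. There are finitely many sets $S$, so the constants are uniform.

Take $K=\lfloor c\log H\rfloor\le M^2$, and condition on a value of $d^-$ for which $\mathcal G$ holds. The bias of $w^1$ is $O(M/K^2)=O(\log^{-3/2}H)$. By (12), its mean squared error is at most $M^2C^K$. This is at most $H^{1/8}$ if $c$ is small and $H$ is large.

Finally, let $\hat w$ be the projection of $w^1$ onto the ball of radius $H^{1/4}$ about $w^0$. On $\mathcal G$, for large $H$,
$$\|\hat w-w^1\|\le\|w^1-w\|\,\mathbf 1\{\|w^1-w\|>H^{1/4}/2\},$$
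and the right side has conditional mean at most $2H^{-1/8}$. In all cases $\|\hat w-w\|\le H^{1/4}+\|w^0-w\|$. Hence the mean squared error is $O(H^{1/2})$, and by Cauchy–Schwarz the complement of $\mathcal G$ adds $O(H^{-3/4})$ to the bias.

The bias of $\hat w$ is therefore $O(\log^{-3/2}H)$, uniformly in $w$. Now (3) gives error $O(H\log^{-3/2}H+H^{3/4})$. ∎

## IV. Application to the Calcium Imaging Model

### A. The Recovery Guarantee

In [1], every $A_t$ consists of rows of one restricted isometry matrix. Theorem 2 applies whenever the frames after the first use at most $n<p$ distinct rows, even if the first frame is fully observed. At the usual sampling rate $n\asymp s\log(ep/s)$, we have $k\asymp s$, so
$$R(\mathbb R)\ge \frac{c\,\sigma\sqrt s\,H}{\log^{1/2}(2sH)}.$$
The guarantee of [1], evaluated at the typical noise norm $\epsilon\asymp\sigma\sqrt n$, has order $\sigma\sqrt n\,H$. It can therefore be improved by at most logarithmic factors, whatever estimator is used.

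Calcium spikes are nonnegative. By Theorem 1, for a fixed matrix this prior knowledge is worth a factor of order $\log H$.

### B. Confidence Bounds

Spikes are detected in [1] by means of $90\%$ confidence bounds on individual traces. Our construction limits how narrow such bounds can be if they are valid for all inputs.

**Corollary 1.** *Assume the hypotheses of Theorem 2, fix $n,p,s,\sigma$, and let $H$ be large. There are a coordinate $j$ and at least $T/10$ frames $t$ with the following property. If an interval covers $(x_t)_j$ with probability at least $0.9$ for all nonnegative $s$-sparse innovations, then its expected length is at least $cH/\log^{3/2}H$ for some such input. Here $c>0$ depends on the fixed parameters.*

*Proof.* In the proof of Theorem 2, choose $j$ with $|v_j|\ge p^{-1/2}$. Condition as in Step 5, and let $X$ be the contribution of the epoch to $(x_t)_j$. Its two means differ by $\Gamma\ge cH/\log^{3/2}H$. Under either sign, its standard deviation is at most $3M\sqrt{sh}=o(\Gamma)$.

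Under the sign $\pm$, the correspondingly shifted interval thus contains a point within $\Gamma/4$ of $\mathbb E_\pm X$ with probability at least $0.9-o(1)$. By (8), the two laws of the data have $L^1$ distance at most $1/48$. So under the sign $+$, the interval contains both such points with probability at least $3/4$. Its length is then at least $\Gamma/2$. ∎

A Gaussian smoother with independent innovations of bounded variance reports intervals of length $O(\sqrt H)$, because its posterior variance is at most its prior variance. By Corollary 1, such intervals cannot have uniform coverage when $H$ is large.

## V. Conclusions

For a fixed, reused compressive matrix that identifies $s$-sparse vectors, the worst-case state error in white Gaussian noise grows almost linearly with the memory. The optimal saving has order $\log^{1/2}H$ for signed innovations and $\log^{3/2}H$ for nonnegative ones. It is $H^{(\gamma+o(1))/\log\log H}$ for amplitudes in $[a,b]$.

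The lower bounds carry over to any larger class of inputs, including compressible ones. The upper bounds assume exact sparsity and known $\theta$ and $\sigma$, and we make no claim of computational efficiency. We leave open the logarithmic gap between Theorems 2 and 3 when the dimensions grow with $H$.
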